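# Damping and the worst-case sample complexity of learning the linear quadratic regulator from costs alone

Claude

*Autonomous unpublished manuscript*

***Abstract*— Random search learns a controller from one number per simulation, the accumulated cost. We study how many such numbers are needed for the continuous-time linear quadratic regulator. The dynamics and cost weights are unknown, and each simulation starts from an unobserved Gaussian state whose covariance may be singular. A stabilizing gain is given, and its closed-loop modes have damping ratio at least $\zeta$. For small $\zeta$, we construct stabilizable problems with six states, one input, and a rank-one covariance on which every method needs at least of order $1/(\zeta\epsilon)$ simulations to reach relative accuracy $\epsilon$. This holds even if the method may run arbitrary linear time-invariant controllers, stabilizing or not, for arbitrary lengths of time. Conversely, $1/(\zeta\epsilon)$ simulations suffice for every covariance, up to a factor that is polynomial in the dimensions and polylogarithmic in the problem parameters. If only static gains may be simulated, the upper bound becomes $1/(\zeta\epsilon^2)$. The upper bounds count simulations only, and they use a few long unstable runs.**

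***Index Terms*— Damping ratio, derivative-free optimization, linear quadratic regulator, lower bounds, model-free control, random search, sample complexity.**

## I. Introduction

Random search and evolution strategies tune a controller by perturbing its parameters and recording the resulting costs [1]–[3]. Two arguments are commonly made in their favor. First, a search in parameter space treats a whole simulation as one function evaluation, so the number of simulations should be insensitive to the time horizon [2], [4]. Second, the objective function of the linear quadratic regulator (LQR) has no spurious stationary points [5], so its nonconvexity should be harmless. We show that both arguments can fail on a problem with six states, and we quantify the failure.

Mohammadi, Soltanolkotabi, and Jovanović [1] proved that random search solves the continuous-time LQR problem with polynomially many simulations, each returning one cost value from a fresh initial condition. Related guarantees hold in discrete time [5], [6]. The dependence on the accuracy has since been improved to $\tilde O(1/\epsilon)$ by using observed states [8], and to $\tilde O(1/\epsilon)$ or $O(\log(1/\epsilon))$ by using two evaluations at a common initial condition [6], [7], [9].

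All of these bounds are polynomial in the condition numbers of the problem, and all require a positive definite covariance $\Omega$ of the initial condition. That requirement excludes a fixed initial direction. It also excludes $\mathcal H_2$ problems with fewer disturbance channels than states. Liu [10] recently showed that, for singular $\Omega$, the exact gradient flow can reach the stability boundary in finite time. This leaves open what the best cost-only method can do.

We answer this question in terms of the smallest damping ratio $\zeta$ of the initial closed loop. For single-input systems of any fixed order $n\ge6$, the worst-case number of simulations is $1/(\zeta\epsilon)$, up to logarithmic factors. Here, $\Omega$ is arbitrary, the cost weights are unknown and may be ill-conditioned, and dynamic controllers may be simulated. The upper bound holds in all dimensions. It does not depend on $\lambda_{\min}(\Omega)$ or on a controllability margin, and the remaining condition numbers enter only through their logarithms.

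Earlier lower bounds for learning linear quadratic controllers concern particular estimators [11] or identification in the presence of process noise [12]–[14]. Lower bounds for derivative-free convex optimization [15] capture the roles of dimension and accuracy. However, a bounded convex function can be minimized from noisy values with only logarithmic dependence on its conditioning [16]. Our lower bound thus separates the LQR problem from convex problems. To the best of our knowledge, neither of our bounds was previously known for any class of problems that includes singular covariances.

Several ingredients of the proofs come from earlier work. The hard family places a plant zero on an exosystem pole, which violates the nonresonance condition of output regulation [17]. Averaging over a hidden frequency with Plancherel's identity follows lower bounds in learning theory [18], [19]. The upper bound uses exponential growth for identification, in the spirit of [20]. It also uses the Youla parameterization [21], least-squares elimination with a determinant argument [22], [23], and the quadratic sensitivity of certainty-equivalent control [24].

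Section II defines the simulation model and Section III states the results. Section IV proves the lower bound. Section V shows how to estimate the cost of all candidate controllers at once, and Section VI derives the upper bound. Section VII discusses the limitations of the results.

## II. Problem formulation

Consider the system

$$\dot x = Ax+Bu,\qquad x(0)\sim\mathcal N(0,\Omega) \tag{1}$$

with $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. The covariance $\Omega\succeq0$ has unit trace and may be singular. Let $\mathcal S$ be the set of gains $K$ for which $A-BK$ is Hurwitz. For weights $Q\succ0$ and $R\succ0$, the LQR objective is

$$f(K):=\begin{cases}\operatorname{trace}(P(K)\,\Omega),&K\in\mathcal S\\ \infty,&\text{otherwise}\end{cases} \tag{2}$$

where $P(K)$ solves

$$(A-BK)^TP+P(A-BK)=-Q-K^TRK. \tag{3}$$

A gain $K^0\in\mathcal S$ is given, so $(A,B)$ is stabilizable. The Riccati gain $K^\star=R^{-1}B^TP(K^\star)$ minimizes the infinite-horizon cost over all inputs, for every initial condition. We write $f^\star:=f(K^\star)$.

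**Simulations.** The learner chooses a time $\tau\in(0,\infty]$ and a controller $u=-\mathsf K(s)x$. The transfer matrix $\mathsf K$ is real, rational, and proper, and the controller starts at rest. Static gains are a special case, and the loop need not be stable. A fresh initial condition is drawn, and the learner observes only

$$\hat f:=\int_0^\tau\big(x^TQx+u^TRu\big)\,\mathrm dt. \tag{4}$$

We denote the mean of $\hat f$ by $f_\tau(\mathsf K)$.

A *cost-only method* performs at most $N$ simulations, chosen adaptively and possibly at random. It then returns a static gain $\hat K$. The gain is *successful* if

$$f(\hat K)\le(1+\epsilon)f^\star .$$

The random search method of [1] has this form, since it uses $Q$, $R$, and the trajectory only to compute (4).

**Problem class.** Fix $n$, $m$, $\kappa\ge2$, $\zeta\in(0,1]$, and $K^0$ with $\|K^0\|_2\le\kappa$. Let $\Theta(\kappa,\zeta)$ be the set of problems $\theta=(A,B,Q,R,\Omega)$ with the following properties.

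- The data satisfy $\|A\|_2,\|B\|_2\le\kappa$ and $\kappa^{-1}I\preceq Q,R\preceq\kappa I$.
- The matrix $A_0:=A-BK^0$ is Hurwitz and $P(K^0)\preceq\kappa I$.
- Every eigenvalue $\lambda$ of $A_0$ satisfies $-\operatorname{Re}\lambda\ge\zeta|\lambda|$.

The second property is equivalent to (3) having a solution $0\preceq P\preceq\kappa I$ at $K^0$. Hence $\Theta(\kappa,\zeta)$ is compact. Throughout, $c$ and $C$ are positive absolute constants whose values may change from line to line.

## III. Main results

Our first result applies to every cost-only method, whatever its computational effort.

*Theorem 1:* There are constants $c,\zeta_0>0$ with the following property. Let $m=1$, $n\ge6$, $K^0=0$, $\zeta\le\zeta_0$, $\epsilon\in(0,1]$, and $\kappa\ge\zeta^{-4}\epsilon^{-2}$. If a cost-only method succeeds with probability at least $1/2$ on every problem in $\Theta(\kappa,\zeta)$, then

$$N\ \ge\ \frac{c}{\zeta\epsilon}.$$

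The hard problems share the same $B$, $R$, and rank-one $\Omega$. Their matrices $A$ and $Q$ depend on one unknown scalar, and each problem has a successful gain of norm at most $C$.

The hard problems have modes of frequency $O(1)$ and a settling time of order $1/\zeta$. Thus, the number of simulations must grow linearly with the horizon. Our second result shows that no problem is substantially harder.

*Theorem 2:* Let $\epsilon\in(0,1]$, $p\in(0,1)$, and $\ell:=\log\big(2nm\kappa/(\zeta\epsilon p)\big)$. There is a cost-only method that succeeds with probability at least $1-p$ on every problem in $\Theta(\kappa,\zeta)$ and uses

$$N\ \le\ \frac{C\,n^3(n+m)^4\,\ell^5}{\zeta\epsilon}$$

simulations. If only static gains may be simulated, the same statement holds with $\zeta\epsilon^2$ in the denominator.

Under the hypotheses of Theorem 1 and for fixed $n$, the two bounds agree in both $\zeta$ and $\epsilon$ up to the factor $\ell^5$. For static gains, they agree in $\zeta$. Theorem 2 is a statement about information: its method searches over a large finite set of models, and its first $4n^2m$ simulations are long and may be unstable.

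The problems in Theorem 1 have a singular $\Omega$, uncontrollable modes, and an unknown $Q$. All three features can be removed if the method obeys some finite limit on its gains and simulation times.

*Corollary 1:* Let $\zeta\le\zeta_0$, $\epsilon\in(0,1]$, and $\Lambda\ge1$. There is a family of controllable problems with $n=8$, $m=1$, $K^0=0$, damping ratios at least $\zeta$, and common known matrices $Q,R,\Omega\succ0$, each with a successful gain of norm at most $C$, for which the following holds. Suppose that a cost-only method simulates and returns only static gains of norm at most $\Lambda$, and uses only $\tau\le\Lambda$. If it succeeds with probability at least $1/2$ on the whole family, then $N\ge c/(\zeta\epsilon)$.

The conditioning of this family deteriorates as $\Lambda$ grows. The proof is given in Appendix B.

*Remark 1:* The difficulty does not come from local minima. For $K\in\mathcal S$, let $E:=RK-B^TP(K)$. Then $\nabla f(K)=2EX$, where $X$ is the closed-loop state Gramian. If $EX=0$, then $Ex(t)=0$ for all $t$, almost surely. The cost of $u=-Kx+v$ is a convex quadratic in $v\in L_2$ whose linear term is $-2\int v^TEx\,\mathrm dt$, evaluated on the unperturbed trajectory. Every stationary point is therefore globally optimal, even for singular $\Omega$.

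## IV. Lower bound from a hidden resonance

The hard problems ask a plant to track a lightly damped sinusoid of unknown frequency. The controller measures the state of the signal generator. However, the plant output has zeros at the poles of the sinusoid, so the sinusoid is cancelled on its way to the output. It can be reproduced only by placing closed-loop poles near the unknown frequency.

### A. The family of problems

Let $d:=3\zeta$ and $\mu:=d^4\epsilon^2$. For $\nu\in[1,2]$, define

$$p_\nu(s):=(s+d)^2+\nu^2 .$$

With $\partial:=\mathrm d/\mathrm dt$, the dynamics are

$$(\partial+2)^3x_1=u,\qquad(\partial+1)\,p_\nu(\partial)\,x_4=0 \tag{5}$$

and the remaining states are $x_2=\dot x_1$, $x_3=\ddot x_1$, $x_5=\dot x_4$, and $x_6=\ddot x_4$. We take $\Omega=e_6e_6^T$. For $n>6$, we append decoupled states $\dot x_j=-x_j$, which remain at zero.

The three signals

$$y:=p_\nu(\partial)x_1,\qquad z:=p_\nu(\partial)x_4,\qquad h:=6\nu\sqrt{d\epsilon}\,(x_4+x_5)$$

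are linear functions of the state. We define $Q$ and $R$ by

$$x^TQx+u^TRu=2z^2+(y-h)^2+\mu\big(\|x\|_2^2+u^2\big). \tag{6}$$

The norms of $A$, $B$, and $Q$ are at most $C$, and $Q\succeq\mu I$ and $R=\mu$. Since $\|\mathrm e^{At}\|_2\le C\mathrm e^{-dt}$, we have $P(0)\preceq(C/d)I$. The smallest damping ratio is $d/\sqrt{d^2+\nu^2}\ge\zeta$. For small $\zeta_0$, these problems therefore belong to $\Theta(\kappa,\zeta)$.

The initial condition is $\gamma e_6$ with $\gamma\sim\mathcal N(0,1)$. A simulation thus returns $\gamma^2f^\nu_\tau(\mathsf K)$, where $f^\nu_\tau(\mathsf K)$ is the cost from $x(0)=e_6$. In the rest of this section, all signals refer to $x(0)=e_6$. In particular,

$$z(t)=\mathrm e^{-t},\qquad h(t)=6\sqrt{d\epsilon}\;\mathrm e^{-dt}\sin\nu t .$$

For a controller with entries $\mathsf K_j(s)$, let $a:=\mathsf K_1+s\mathsf K_2+s^2\mathsf K_3$ and $b:=\mathsf K_4+s\mathsf K_5+s^2\mathsf K_6$. The Laplace transform of $x_4$ is $1/((s+1)p_\nu)$, and the closed loop satisfies $((s+2)^3+a)\,x_1(s)=-b\,x_4(s)$. Consequently,

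$$y(s)=\frac{-\,b(s)}{(s+1)\big((s+2)^3+a(s)\big)}. \tag{7}$$

For every controller, the signal $y$ is therefore independent of $\nu$.

### B. Information in one simulation

Let $\|\cdot\|_\tau$ and $\langle\cdot,\cdot\rangle_\tau$ be the norm and inner product of $L_2[0,\tau]$, and let

$$m_\tau:=2\|z\|_\tau^2=1-\mathrm e^{-2\tau}\ \ge\ \tfrac12\min\{\tau,1\}.$$

We compare the cost with a quantity that does not depend on $\nu$,

$$F_\tau(\mathsf K):=m_\tau+9\epsilon\,(1-\mathrm e^{-2d\tau})+\|y\|_\tau^2+\mu\|\dot y\|_\tau^2 .$$

*Lemma 1:* For every $\mathsf K$, $\tau$, and $\nu$, we have $F_\tau/C\le f^\nu_\tau\le CF_\tau$. If $F_\tau$ is finite, then

$$\int_1^2\big(f^\nu_\tau/F_\tau-1\big)^2\,\mathrm d\nu\ \le\ Cd\epsilon. \tag{8}$$

*Proof:* It suffices to treat finite $\tau$, since the case $\tau=\infty$ follows by taking limits. The identity $2\sin^2\nu t=1-\cos2\nu t$ gives

$$\Big|\,\|h\|_\tau^2-9\epsilon(1-\mathrm e^{-2d\tau})\Big|\ \le\ 18\,d\epsilon\min\{\tau,1\}. \tag{9}$$

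In particular, $\|h\|_\tau^2\le Cm_\tau$.

The signals $x_1$ and $x_2$ are obtained from $y$ through the causal filters $1/p_\nu$ and $s/p_\nu$. Both impulse responses have $L_1$ norm at most $C/d$. The signals $x_4$ and $x_5$ are obtained from $z$ in the same way. The states $x_3$ and $x_6$ are bounded linear combinations of these six signals. Moreover, (5) gives $u=\dot y+r$, where $r$ is a bounded linear combination of $x_1,x_2,x_3$. By Young's inequality,

$$\|x\|_\tau^2+\|r\|_\tau^2\ \le\ Cd^{-2}\big(m_\tau+\|y\|_\tau^2\big). \tag{10}$$

Since $\mu=d^4\epsilon^2$, we obtain $\mu(\|x\|_\tau^2+\|r\|_\tau^2)\le Cd^2\epsilon^2F_\tau$ and $\mu\|\dot y\|_\tau\|r\|_\tau\le Cd\epsilon F_\tau$. Expanding (6) and using (9) now yields

$$\big|f^\nu_\tau-F_\tau+2\langle h,y\rangle_\tau\big|\ \le\ Cd\epsilon\,F_\tau. \tag{11}$$

This implies $f^\nu_\tau\le CF_\tau$. The reverse bound follows from $m_\tau\le f^\nu_\tau$ together with

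$$\|y\|_\tau^2\le2\|y-h\|_\tau^2+Cm_\tau,\qquad\|\dot y\|_\tau^2\le2\|u\|_\tau^2+C\|x\|_\tau^2 .$$

As a function of $\nu$, the inner product $\langle h,y\rangle_\tau$ is $6\sqrt{d\epsilon}$ times the sine transform of $\mathrm e^{-dt}y(t)\mathbf 1_{t\le\tau}$. By (7), this function of $t$ does not depend on $\nu$. Plancherel's identity and the Cauchy–Schwarz inequality give the two bounds in

$$\int_1^2\langle h,y\rangle_\tau^2\,\mathrm d\nu\ \le\ 36\,d\epsilon\,\min\{\pi/2,\ \tau\}\,\|y\|_\tau^2. \tag{12}$$

The right-hand side is at most $Cd\epsilon\,m_\tau\|y\|_\tau^2\le Cd\epsilon F_\tau^2$. Combining this with (11) proves (8). ∎

### C. Successful gains are rare

Let $\bar\tau:=2/d+\log(10/\epsilon)$.

*Lemma 2:* For small $\zeta_0$, the following statements hold.

1. For each $\nu$, there is a stabilizing gain $K_\nu$, continuous in $\nu$, with norm at most $C$ and cost at most $1+\epsilon/4$.
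2. For each gain $K$, the set of $\nu\in[1,2]$ with $f^\nu_{\bar\tau}(K)\le1+7\epsilon/4$ has measure at most $Cd$.

*Proof:* The polynomials

$$a=(s+1)p_\nu-(s+2)^3,\qquad b=-6\nu\sqrt{d\epsilon}\,(s+1)^2$$

have degree at most two and bounded coefficients, so they define a static gain $K_\nu$. The closed-loop characteristic polynomial is $((s+1)p_\nu)^2$, and (7) gives $y=h$. By (10) and $\|\dot h\|_\infty^2\le C\epsilon$, where the norm is that of $L_2[0,\infty)$, the cost is at most $1+C\mu d^{-2}\le1+\epsilon/4$.

For the second statement, all norms are taken over $[0,\bar\tau]$. We have $m_{\bar\tau}\ge1-\epsilon/100$, and (9) gives $8\epsilon\le\|h\|^2\le10\epsilon$. If $f^\nu_{\bar\tau}(K)\le1+7\epsilon/4$, then $\|y-h\|^2\le2\epsilon\le\|h\|^2/4$. It follows that

$$\langle h,y\rangle\ge4\epsilon,\qquad\|y\|^2\le23\epsilon .$$

The second inequality does not involve $\nu$. If it fails, the set in question is empty. If it holds, (12) and Markov's inequality bound the measure of the set by $Cd$. ∎

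### D. Proof of Theorem 1

Let $\mathbb P_\nu$ be the law of the complete run of the method on problem $\nu$. Let $\mathbb P_0$ be its law when each simulation returns $\gamma^2F_\tau(\mathsf K)$ instead.

Consider one simulation and abbreviate $F=F_\tau(\mathsf K)$ and $f=f^\nu_\tau(\mathsf K)$. If $F=\infty$, both observations are almost surely infinite. Otherwise, their Kullback–Leibler divergence is at most

$$\mathrm{KL}\big(\mathcal N(0,F)\,\|\,\mathcal N(0,f)\big)=\tfrac12\Big(\frac Ff-1-\log\frac Ff\Big)\le\frac{(f-F)^2}{2fF}\le C\Big(\frac fF-1\Big)^2 .$$

By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_\nu)$ is at most the $\mathbb P_0$-expectation of the sum of these terms. Since $\mathbb P_0$ does not depend on $\nu$, Lemma 1 gives

$$\int_1^2\mathrm{KL}(\mathbb P_0\|\mathbb P_\nu)\,\mathrm d\nu\ \le\ CNd\epsilon .$$

By the first part of Lemma 2, a successful gain satisfies

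$$f^\nu_{\bar\tau}(\hat K)\le(1+\epsilon)(1+\epsilon/4)\le1+3\epsilon/2. \tag{13}$$

By the second part, the $\mathbb P_0$-probability of (13), averaged over $\nu$, is at most $Cd$. Pinsker's and Jensen's inequalities now yield

$$\int_1^2\mathbb P_\nu(\hat K\text{ is successful})\,\mathrm d\nu\ \le\ Cd+C\sqrt{Nd\epsilon}.$$

The left-hand side is at least $1/2$. For small $\zeta_0$, this forces $N\ge c/(\zeta\epsilon)$. ∎

*Remark 2:* A similar bound holds without random noise. Suppose that each simulation returns $f_\tau(\mathsf K)$ up to an arbitrary relative error $\eta\le1$. By (8), the answer $F_\tau(\mathsf K)$ is admissible outside a set of frequencies of measure $Cd\epsilon/\eta^2$. A union bound along the run that always receives these answers, together with Lemma 2, gives $N\ge c\eta^2/(\zeta\epsilon)$. This covers two-point methods with limited precision.

## V. Cost estimation

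We now turn to Theorem 2. We first learn the map from the input to the state. Once this map is known, the costs of all remaining models lie close to one linear space, whose dimension is proportional to $1/\zeta$.

Let $\theta_0\in\Theta(\kappa,\zeta)$ be the true problem and let $\Gamma:=\mathrm e^\ell$. For a model $\theta$, define

$$\Phi_\theta(s):=(sI-A_0)^{-1},\qquad G_\theta:=\Phi_\theta B,\qquad\Sigma_\theta(\omega):=\Phi_\theta(\mathrm i\omega)\,\Omega\,\Phi_\theta(-\mathrm i\omega)^T .$$

From here on, $\|\cdot\|_\infty$ denotes the $\mathcal H_\infty$ norm.

*Lemma 3:* For $\theta\in\Theta(\kappa,\zeta)$ and $K\in\{K^0,K^\star_\theta\}$, we have $\|K\|_2\le\kappa^3$ and

$$\|(sI-A+BK)^{-1}\|_2\le\frac{\kappa^{C}}{1+|s|}\qquad\text{for }\operatorname{Re}s\ge0 .$$

Moreover, $f^\star_\theta\ge f_{\min}:=1/(4\kappa^5)$.

*Proof:* Both gains satisfy $P:=P(K)\preceq\kappa I$, which gives the bound on $K^\star_\theta$. If $(sI-A+BK)x=w$, then (3) implies $2\operatorname{Re}(x^*Pw)\ge\|x\|_2^2/\kappa$. The resolvent $\Psi$ therefore has norm at most $2\kappa^2$. Its decay follows from $s\Psi=I+(A-BK)\Psi$. Finally, evaluating (3) on an eigenvector of $P$ gives $2\lambda_{\min}(P)\|A-BK\|_2\ge1/\kappa$, and $\|A-BK\|_2\le2\kappa^4$. ∎

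All approximations below are made to accuracy $\rho:=\iota f_{\min}$, where $\iota:=\Gamma^{-C_0}$. The absolute constant $C_0$ is fixed in Section V-D. The constants implied by $O(\cdot)$ grow at most polynomially with $C_0$.

### A. Learning the input-to-state map

In a long unstable run, the logarithm of the cost reveals the dominant eigenvalue. The random initial condition changes this logarithm only by a bounded amount. This gives the next result.

*Proposition 1:* For every $\eta>0$, one can use $4n^2m$ simulations of static gains to find a set $\Theta'\subset\Theta(\kappa,\zeta)$ that contains $\theta_0$ with probability at least $1-p/2$ and satisfies

$$\|G_\theta-G_{\theta'}\|_\infty\le\eta\qquad\text{for all }\theta,\theta'\in\Theta'.$$

*Proof:* See Appendix A. ∎

We condition on $\theta_0\in\Theta'$ and fix $\bar G:=G_\theta$ for some $\theta\in\Theta'$. The number of simulations does not depend on $\eta$, so we may take $\eta$ as small as needed in terms of $\Gamma$ and $\rho$.

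### B. Test controllers

For a stable proper transfer matrix $Y$, consider the controller

$$u=-K^0x+v,\qquad v=-Y(x-\bar Gv). \tag{14}$$

Let $f_\theta(Y)$ be its mean infinite-horizon cost on model $\theta$. The choice

$$Y_K:=\Delta(I+\bar G\Delta)^{-1},\qquad\Delta:=K-K^0$$

reproduces the static gain $K$. With $\mathcal K:=\{K^\star_\theta:\theta\in\Theta'\}$, we use the tests

$$\mathcal Y:=\big\{Y_K+t\,(Y_{K'}-Y_K)\ :\ K,K'\in\mathcal K,\ |t|\le\epsilon^{-1/2}\big\}.$$

Let $W_\theta:=\operatorname{diag}(Q,R)$ and define

$$J_\theta(Y):=\frac1{2\pi}\int_{-\infty}^\infty\operatorname{trace}\big(W_\theta\,M_Y\,\Sigma_\theta\,M_Y^*\big)\,\mathrm d\omega,\qquad M_Y:=\begin{bmatrix}I-\bar GY\\-K^0(I-\bar GY)-Y\end{bmatrix} \tag{15}$$

where $M_Y$ is evaluated at $\mathrm i\omega$. The function $J_\theta$ is a convex quadratic in $Y$, and $M_Y$ does not depend on $\theta$.

*Lemma 4:* For small enough $\eta$, every gain in $\mathcal K$ stabilizes every model in $\Theta'$. Every $Y\in\mathcal Y$ is stable with $\|Y\|_\infty\le\Gamma^C$, and

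$$f_\theta(Y)\ge f^\star_\theta,\qquad|f_\theta(Y)-J_\theta(Y)|\le\rho\qquad\text{for all }\theta\in\Theta'. \tag{16}$$

*Proof:* Let $K=K^\star_\theta$. By Lemma 3, the transfer matrix

$$(I+G_\theta\Delta)^{-1}=I-(sI-A+BK)^{-1}B\Delta$$

is stable with norm at most $\kappa^C$. By the small-gain theorem, the same holds with $G_\theta$ replaced by $G_{\theta'}$ for any $\theta'\in\Theta'$. This bounds $Y_K$, and hence every element of $\mathcal Y$. It also shows that $K$ stabilizes $\theta'$, because on that model

$$\det(sI-A+BK)=\det(sI-A_0)\,\det(I+G_{\theta'}\Delta).$$

Now apply (14) to any $\theta\in\Theta'$ and let $x^0:=\Phi_\theta\,x(0)$. Then

$$x=x^0+G_\theta v,\qquad v=-\big(I+Y(G_\theta-\bar G)\big)^{-1}Yx^0 .$$

The map from $x^0$ to $(x,u)$ is therefore stable and lies within $\Gamma^C\eta$ of $M_Y$. Parseval's identity and Lemma 3 give the second inequality in (16). The first holds because $K^\star_\theta$ is optimal over all inputs. ∎

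### C. Low-dimensional approximation

The next lemma is the only place where the damping ratio is used.

*Lemma 5:* There are a finite set $\mathcal M\subset\Theta'$ and a linear space $\mathcal V$ of bounded real functions on $\mathcal Y$ with

$$\log|\mathcal M|=O\big((n+m)^2\ell\big),\qquad D:=\dim\mathcal V=O\big(n^3(n+m)^2\ell^2/\zeta\big)$$

and the following property. For each $\theta\in\Theta'$, there are $\theta^\circ\in\mathcal M$ and $\tilde J_\theta\in\mathcal V$ such that $J_{\theta^\circ}$ and $\tilde J_\theta$ are both within $\rho$ of $J_\theta$, uniformly on $\mathcal Y$.

*Proof:* We have $\Phi_\theta-\Phi_{\theta'}=\Phi_\theta(A_0-A_0')\Phi_{\theta'}$. By Lemmas 3 and 4, $J_\theta(Y)$ is therefore $\Gamma^C$-Lipschitz in $\theta$, uniformly in $Y$. A model has $O((n+m)^2)$ entries, each bounded by $\kappa$. A $\rho\Gamma^{-C}$-net of $\Theta'$ provides $\mathcal M$.

To construct $\mathcal V$, let $\Xi:=\Gamma^C/\rho$ with $C$ large. By Lemma 3, the frequencies outside $1/\Xi\le|\omega|\le\Xi$ contribute at most $\rho/2$ to (15). Partition the remaining frequencies into $O(\ell/\zeta)$ intervals, each contained in a set of the form $|\omega-\omega_0|\le\zeta|\omega_0|/4$.

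The damping condition places the spectrum of $A_0$ at distance at least $\zeta|\omega_0|$ from $\pm\mathrm i\omega_0$. Hence $\Sigma_\theta$ is holomorphic on the complex disc $|\omega-\omega_0|\le\zeta|\omega_0|/2$. The inequality

$$\|(sI-A_0)^{-1}\|_2\le\frac{\|sI-A_0\|_2^{\,n-1}}{|\det(sI-A_0)|}$$

bounds $\Sigma_\theta$ on this disc by $\Gamma^{O(n)}$. By Cauchy's estimates, its Taylor polynomial of degree $k$ at $\omega_0$ has error at most $2^{-k}\Gamma^{O(n)}$ on the interval. For some $k=O(n\ell)$, replacing $\Sigma_\theta$ by these polynomials changes (15) by at most $\rho/2$.

Let $\tilde J_\theta$ be the real part of the resulting integral. It is a linear combination of fixed bounded functions of $Y$. Each coefficient is the product of an entry of $W_\theta$ with the real or imaginary part of an entry of a Taylor coefficient. The number of such products is $O\big((n+m)^2\cdot n^2\cdot n\ell\cdot\ell/\zeta\big)$. ∎

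### D. Total number of simulations

Algorithm 1 repeatedly simulates a test on which two surviving models disagree.

---

**Algorithm 1** Cost estimation by elimination

**Input:** Models $\mathcal M$, tests $\mathcal T\subset\mathcal Y$, tolerance $\delta$, threshold $\beta$, number of rounds $T$.

**for** $t=1$ to $T$ **do**

- If $J_\theta\le(1+\delta)J_{\theta'}$ on $\mathcal T$ for all surviving $\theta,\theta'$, stop. Otherwise, choose a test $Y_t\in\mathcal T$ that violates this inequality.
- Simulate $Y_t$ with $\tau=\infty$ a total of $O(\ell)$ times, and let $c_t$ be the average cost.
- Simulate $Y_t$ once more, and let $\hat b_t$ be the cost divided by $c_t$.
- Set $b_t(\theta):=J_\theta(Y_t)/c_t$, and delete the models with $b_t(\theta)>3$.
- Compute $L_t(\theta):=\sum_{s\le t}(\hat b_s-b_s(\theta))^2$, and delete the models whose loss exceeds the smallest surviving loss by more than $\beta$.

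**end for**

**Output:** Any surviving model $\hat\theta$.

---

*Proposition 2:* Let $\delta\in[\epsilon/100,1]$. There are $\beta=O((n+m)^2\ell)$ and $T=O(D\beta\ell/\delta^2)$ such that, with probability at least $1-p/2$, the output of Algorithm 1 satisfies

$$|J_{\hat\theta}(Y)-J_{\theta_0}(Y)|\le2\delta\,J_{\theta_0}(Y)\qquad\text{for all }Y\in\mathcal T. \tag{17}$$

*Proof:* The stated value of $T$ is at most a fixed power of $\Gamma$ times a polynomial in $C_0$. We can therefore fix $C_0$ so large that $T\iota\le1$ and $\iota$ is smaller than any prescribed constant multiple of $\epsilon$.

*Concentration.* An observed cost divided by its mean is a convex combination $\chi$ of independent $\chi^2_1$ variables. Thus $\mathbb E\,\mathrm e^{\lambda(\chi-1)}\le\mathrm e^{2\lambda^2}$ for $|\lambda|\le1/4$. By the Chernoff bound, with probability at least $1-p/4$,

$$\bar b_t:=f_{\theta_0}(Y_t)/c_t\in[1/2,\,2]\qquad\text{for all }t\le T. \tag{18}$$

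Let $d_s(\theta):=\min\{b_s(\theta),3\}-\bar b_s$ and $S_t(\theta):=\sum_{s\le t}d_s(\theta)^2$. Stop the process before the first round in which (18) fails. Then $|d_s|\le3$, and for $|\lambda|\le1/24$ the sequence

$$\exp\Big(\lambda\sum_{s\le t}(\hat b_s-\bar b_s)\,d_s(\theta)-8\lambda^2S_t(\theta)\Big)$$

is a supermartingale. Take $\lambda=\pm1/32$ and $\beta:=256\log(8|\mathcal M|/p)$. The maximal inequality and a union bound show that, with probability at least $1-p/4$,

$$2\,\Big|\sum_{s\le t}(\hat b_s-\bar b_s)\,d_s(\theta)\Big|\le\tfrac12S_t(\theta)+\tfrac14\beta\qquad\text{for all }t\text{ and }\theta\in\mathcal M .$$

We work on the intersection of these two events. Every model with $b_s(\theta)\le3$ for all $s\le t$ satisfies

$$\tfrac12S_t(\theta)-\tfrac14\beta\ \le\ L_t(\theta)-\sum_{s\le t}(\hat b_s-\bar b_s)^2\ \le\ \tfrac32S_t(\theta)+\tfrac14\beta. \tag{19}$$

*Survivors.* Let $\theta^\circ\in\mathcal M$ approximate $\theta_0$ as in Lemma 5. Then $|b_s(\theta^\circ)-\bar b_s|\le4\iota$, so $b_s(\theta^\circ)\le3$ and $S_t(\theta^\circ)\le1$. By (19), the model $\theta^\circ$ is never deleted, and every survivor of round $t$ satisfies

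$$S_t(\theta)\le4\beta. \tag{20}$$

If the stopping test is met, comparing $\hat\theta$ with $\theta^\circ$ gives (17). It remains to show that this happens within $T$ rounds.

*Number of rounds.* If round $t$ does not stop, one of the two disagreeing models, say $\theta_t$, satisfies

$$|J_{\theta_t}(Y_t)-J_{\theta_0}(Y_t)|\ge\tfrac13\delta\,J_{\theta_0}(Y_t).$$

Let $g_t:=\tilde J_{\theta_t}-\tilde J_{\theta_0}\in\mathcal V$. By (18), (20), and the choice of $\iota$,

$$\sum_{s<t}\big(g_t(Y_s)/c_s\big)^2\le9\beta,\qquad|g_t(Y_t)|/c_t\ge\delta/8. \tag{21}$$

Choose an Auerbach basis of $\mathcal V$ for the supremum norm. Its elements have norm one, and the coordinates of any function are bounded by the norm of that function. In this basis, $g_t(Y_s)/c_s=w_t^T\psi_s$ for vectors $w_t,\psi_s\in\mathbb R^D$ of norm at most $U=\Gamma^{O(1)}$. Define

$$V_t:=U^{-2}I+\sum_{s<t}\psi_s\psi_s^T .$$

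By (21), $w_t^TV_tw_t\le10\beta$. The Cauchy–Schwarz inequality then gives

$$\frac{\det V_{t+1}}{\det V_t}=1+\psi_t^TV_t^{-1}\psi_t\ \ge\ 1+\frac{\delta^2}{640\beta}.$$

On the other hand, $\log(\det V_{t+1}/\det V_1)\le D\log(1+tU^4)=O(D\ell)$ for $t\le1/\iota$. Hence only $O(D\beta\ell/\delta^2)$ rounds can fail to stop, and we take $T$ larger than this number. ∎

## VI. Control synthesis from the estimated costs

We now prove Theorem 2. The method applies Proposition 1, runs Algorithm 1, and returns $\hat K:=K^\star_{\hat\theta}$. If a set of models ever becomes empty, it returns $K^0$. The number of simulations is at most

$$4n^2m+O(T\ell)=O\Big(\frac{n^3(n+m)^4\ell^5}{\zeta\delta^2}\Big). \tag{22}$$

With probability at least $1-p$, we have $\theta_0\in\Theta'$ and (17) holds. On this event, both $\hat K$ and $K^\star$ belong to $\mathcal K$, and $\hat K$ stabilizes the true system by Lemma 4. Since $\hat K$ is optimal for $\hat\theta$, inequality (16) gives

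$$J_{\hat\theta}(Y_{\hat K})\le J_{\hat\theta}(Y_{K^\star})+2\rho. \tag{23}$$

*Static gains.* Take $\mathcal T=\{Y_K:K\in\mathcal K\}$ and $\delta=\epsilon/100$. Inequalities (16), (17), and (23) give

$$f(\hat K)\le\Big(\frac{1+2\delta}{1-2\delta}+C\iota\Big)f^\star\le(1+\epsilon)f^\star .$$

Together with (22), this proves the second claim of Theorem 2.

*Dynamic controllers.* Take $\mathcal T=\mathcal Y$ and $\delta=\sqrt\epsilon/100$. Let $g:=f(\hat K)-f^\star$ and $L:=\epsilon^{-1/2}$. Along the line $Y_{\hat K}+t(Y_{K^\star}-Y_{\hat K})$, let $q(t)$ and $\hat q(t)$ be the values of $J_{\theta_0}$ and $J_{\hat\theta}$. Both are convex quadratic polynomials in $t$. By (16),

$$|q(0)-f^\star-g|\le\rho,\qquad|q(1)-f^\star|\le\rho,\qquad q(1/2)\ge f^\star-\rho .$$

The leading coefficient of $q$ is $2q(0)+2q(1)-4q(1/2)\le2g+8\rho$. It follows that

$$q(t)\le f^\star+(6g+19\rho)L^2\qquad\text{for }|t|\le L .$$

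By (17), the quadratic $e:=\hat q-q$ satisfies $|e|\le2\delta q$ on $[-L,L]$. Markov's inequality for polynomials of degree two bounds $|e'|$ on this interval by $(4/L)\max|e|$. Inequality (23) states that $\hat q(0)\le\hat q(1)+2\rho$. Therefore,

$$\begin{aligned}g&\le e(1)-e(0)+4\rho\\&\le\frac{8\delta}{L}\Big(f^\star+(6g+19\rho)L^2\Big)+4\rho\\&\le0.08\,\epsilon f^\star+0.48\,g+6\rho .\end{aligned}$$

Since $\rho\le\iota f^\star$, we conclude that $g\le\epsilon f^\star$. Together with (22), this completes the proof. ∎

## VII. Concluding remarks

When the initial covariance may be singular and the cost weights are unknown, the damping ratio governs the worst-case number of cost values needed to learn the LQR. A lightly damped mode can hide the entire benefit of feedback from every cost-only method, even though every stationary point is optimal. The other condition numbers affect the number of simulations only logarithmically.

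Several questions remain open. The method of Theorem 2 is not practical, because we do not bound its computation or simulation time and it uses unstable runs. Its dependence on the dimensions has not been optimized. For static gains, our bounds differ by a factor of $1/\epsilon$. Finally, the lower bounds do not cover methods that observe states, choose initial conditions, vary the gain during a simulation, or obtain exact costs of two controllers at a common initial condition.

## Appendix

### A. Learning the input-to-state map: proof of Proposition 1

Draw independent uniformly random orthonormal bases $w_1,\dots,w_n$ of $\mathbb R^n$ and $v_1,\dots,v_m$ of $\mathbb R^m$. There is $c_0=c_0(n,m,p)\in(0,1]$ such that, with probability at least $1-p/4$, the true problem satisfies

$$w_i^T\Omega w_i\ge c_0,\qquad|w_i^TBv_j|\ge c_0\|B\|_2\qquad\text{for all }i,j. \tag{24}$$

Indeed, $\Omega$ has an eigenvalue of at least $1/n$. Using its eigenvector and a leading singular vector of $B$, both conditions reduce to lower bounds on inner products of a random unit vector with an independent unit vector. Let $\Theta_1$ be the compact set of models in $\Theta(\kappa,\zeta)$ that satisfy (24).

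*Choice of gains.* We choose three constants, each valid for the whole class.

1. Choose $\lambda_0>\|A_0\|_2$ so that $\|\lambda(\lambda I-A_0)^{-1}-I\|_2\le\sqrt{c_0}/2$ whenever $|\lambda|\ge\lambda_0$.
2. Choose $b_0>0$ so that $\|B\|_2\le b_0$ implies $\|G_\theta\|_\infty\le\eta/4$. Set $c_1:=c_0b_0$.
3. Choose $g_0>2\lambda_0/c_1$ so that, for $|g|\ge g_0$, the eigenvalues of $Bv_jw_i^T+A_0/g$ can be matched with $(w_i^TBv_j,0,\dots,0)$ to within $c_1/4$.

The last choice is possible because eigenvalues are uniformly continuous on bounded sets of matrices. We simulate each of the $4n^2m$ gains

$$K=K^0-g\,v_jw_i^T,\qquad g\in\{\pm g_0,\pm2g_0,\dots,\pm2ng_0\}$$

once, for a time $\tau$ chosen below. Let $M:=A_0+gBv_jw_i^T$ be the closed-loop matrix, let $\alpha$ be the largest real part of its eigenvalues, and let $\alpha^+:=\max\{\lambda_0,\alpha\}$.

*Measuring $\alpha^+$.* In this step, $C_1$ denotes constants that are uniform over $\Theta_1$ and independent of $\tau\ge1$. The Schur decomposition gives $\|\mathrm e^{Mt}\|_2\le C_1(1+t)^{n-1}\mathrm e^{\alpha t}$. Hence

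$$f_\tau(K)\le C_1(1+\tau)^{2n}\,\mathrm e^{2\alpha^+\tau}.$$

Suppose that $\alpha\ge\lambda_0$, and let $\lambda$ be an eigenvalue with real part $\alpha$. The row vector $l:=\lambda w_i^T(\lambda I-A_0)^{-1}$ is a corresponding left eigenvector. By (24) and the choice of $\lambda_0$, we have $\|l\|_2\le2$ and $\|l\,\Omega^{1/2}\|_2\ge\sqrt{c_0}/2$. Thus $\mathbb E\|x(t)\|_2^2\ge(c_0/16)\,\mathrm e^{2\alpha t}$, and

$$f_\tau(K)\ge\mathrm e^{2\alpha\tau}/C_1 .$$

The ratio $\hat f/f_\tau(K)$ is a convex combination of $n$ independent $\chi^2_1$ variables. With probability at least $1-p/4$, it lies in $[1/C_1,C_1]$ in all of these simulations. On this event,

$$\Big|\max\Big\{\lambda_0,\frac{\log\hat f}{2\tau}\Big\}-\alpha^+\Big|\le\frac{C_1\log(1+\tau)}{\tau}. \tag{25}$$

*The values of $\alpha^+$ determine $G_\theta$.* Suppose that $\theta,\theta'\in\Theta_1$ have the same value of $\alpha^+$ at every simulated gain. We claim that $\|G_\theta-G_{\theta'}\|_\infty\le\eta/2$. This is immediate if both input matrices have norm at most $b_0$, so assume that $\|B\|_2>b_0$ for $\theta$.

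Fix $i$ and $j$, and take $g$ with the sign of $w_i^TBv_j$. By (24) and the choice of $g_0$, model $\theta$ has $\alpha\ge3c_1|g|/4>\lambda_0$. Model $\theta'$ must then have the same $\alpha$. In each model, at most one eigenvalue of $M$ has modulus above $c_1|g|/4$. This eigenvalue is therefore real and equal to $\alpha$. The equation $\det(\alpha I-M)=0$ now gives

$$w_i^TG_\theta(\alpha)v_j=1/g=w_i^TG_{\theta'}(\alpha)v_j .$$

The $2n$ values of $g$ produce $2n$ distinct points $\alpha$. The numerator of $w_i^T(G_\theta-G_{\theta'})v_j$ has degree at most $2n-1$, so it vanishes identically. Hence $G_\theta=G_{\theta'}$, which proves the claim.

*Conclusion.* Both $\alpha^+$ and $G_\theta\in\mathcal H_\infty$ depend continuously on $\theta$. The pairs in $\Theta_1\times\Theta_1$ with $\|G_\theta-G_{\theta'}\|_\infty\ge\eta$ form a compact set. By the claim, there is $\eta_1>0$ such that every such pair has values of $\alpha^+$ that differ by at least $3\eta_1$ at some simulated gain.

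Choose $\tau$ so that the error in (25) is at most $\eta_1$. Let $\Theta'$ consist of the models in $\Theta_1$ whose values of $\alpha^+$ are all within $\eta_1$ of the measured ones. This set has the required properties. ∎

### B. Proof of Corollary 1

Start from the six-state problems of Section IV and let $w:=y-h$. For $\sigma>0$, append the states

$$\dot x_7=-3x_7+\sigma(\dot z+3z),\qquad\dot x_8=-4x_8+\sigma(\dot w+4w).$$

The right-hand sides are linear in the state and the input. From the initial condition $\bar x:=e_6+\sigma e_7$, we have $x_7=\sigma z$ and $x_8=\sigma w$ for all time. The weights

$$Q=\operatorname{diag}(\mu I_6,\ 2\sigma^{-2},\ \sigma^{-2}),\qquad R=\mu$$

therefore reproduce (6). Neither these weights nor $\bar x$ depend on $\nu$. A gain of norm at most $\Lambda$ acts like a six-state gain that lies within $C\sigma\Lambda$ of its first six entries.

In the coordinates $(x_1,\dots,x_6,\ x_7-\sigma z,\ x_8-\sigma w)$, the matrix $A$ is block diagonal. Its four blocks are companion matrices with disjoint spectra, and the input vector is $e_3$. For $\sigma'>0$, replace this vector by $e_3+\sigma'(e_6+e_7+e_8)$. The pair becomes controllable, and the spectrum of $A$ is unchanged. In the original coordinates, take $\Omega=\bar x\bar x^T+\sigma'I$. Normalizing its trace rescales all costs by one known factor, which we ignore.

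The function $f^\nu_\tau(K)/\tau$ extends to a positive continuous function on the compact set

$$\|K\|_2\le\Lambda+1,\qquad0\le\tau\le\max\{\Lambda,\bar\tau\},\qquad\nu\in[1,2].$$

Choose $\sigma$ small and then $\sigma'$ small. All costs of permitted gains over these horizons are then within a factor $1\pm d\epsilon$ of the corresponding six-state costs. By continuity, the gain $(K_\nu,0,0)$ remains stabilizing, and its infinite-horizon cost changes by at most the same factor.

Lemma 1 therefore holds for all permitted simulations, with larger constants. For small $\zeta_0$, the gain $(K_\nu,0,0)$ has cost at most $1+\epsilon/3$. The optimal cost is at least $1-\epsilon/4$ for small $\sigma'$, because it is at least $1$ at $\sigma'=0$ and the stabilizing Riccati solution is continuous in the data. Hence this gain is successful.

Finally, any permitted successful gain has cost at most $(1+\epsilon)(1+\epsilon/3)\le1+5\epsilon/3$. Its first six entries thus satisfy $f^\nu_{\bar\tau}\le1+7\epsilon/4$, so the second part of Lemma 2 applies. The argument of Section IV-D now gives $N\ge c/(\zeta\epsilon)$. ∎

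## References

[1] H. Mohammadi, M. Soltanolkotabi, and M. R. Jovanović, "Random search for learning the linear quadratic regulator," in *Proc. American Control Conference*, 2020.

[2] T. Salimans, J. Ho, X. Chen, S. Sidor, and I. Sutskever, "Evolution strategies as a scalable alternative to reinforcement learning," 2017, arXiv:1703.03864.

[3] H. Mania, A. Guy, and B. Recht, "Simple random search provides a competitive approach to reinforcement learning," 2018, arXiv:1803.07055.

[4] A. Vemula, W. Sun, and J. A. Bagnell, "Contrasting exploration in parameter and action space: A zeroth-order optimization perspective," in *Proc. AISTATS*, 2019.

[5] M. Fazel, R. Ge, S. M. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," in *Proc. ICML*, 2018.

[6] D. Malik, A. Pananjady, K. Bhatia, K. Khamaru, P. L. Bartlett, and M. J. Wainwright, "Derivative-free methods for policy optimization: Guarantees for linear quadratic systems," *J. Mach. Learn. Res.*, vol. 21, 2020.

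[7] H. Mohammadi, A. Zare, M. Soltanolkotabi, and M. R. Jovanović, "Convergence and sample complexity of gradient methods for the model-free linear quadratic regulator problem," *IEEE Trans. Automat. Control*, vol. 67, 2022.

[8] A. Neshaei Moghaddam, A. Olshevsky, and B. Gharesifard, "Sample complexity of the linear quadratic regulator: A reinforcement learning lens," 2024, arXiv:2404.10851.

[9] Y. Li and C. Xie, "(Cheap) stochastic policy gradient converges with high probability for linear quadratic regulator," 2026, arXiv:2609.19712.

[10] K. Liu, "Boundary collisions and weak excitation in LQR policy-gradient flows," 2026, arXiv:2610.00297.

[11] S. Tu and B. Recht, "The gap between model-based and model-free methods on the linear quadratic regulator: An asymptotic viewpoint," in *Proc. COLT*, 2019.

[12] M. Simchowitz and D. J. Foster, "Naive exploration is optimal for online LQR," in *Proc. ICML*, 2020.

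[13] A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G. J. Pappas, "Learning to control linear systems can be hard," in *Proc. COLT*, 2022.

[14] B. D. Lee, A. Tsiamis, N. Matni, M. Morari, and J. Lygeros, "The fragility of learning LQG controllers," 2026, arXiv:2604.24442.

[15] O. Shamir, "On the complexity of bandit and derivative-free stochastic convex optimization," in *Proc. COLT*, 2013.

[16] A. Belloni, T. Liang, H. Narayanan, and A. Rakhlin, "Escaping the local minima via simulated annealing: Optimization of approximately convex functions," in *Proc. COLT*, 2015.

[17] B. A. Francis, "The linear multivariable regulator problem," *SIAM J. Control Optim.*, vol. 15, 1977.

[18] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich, "Weakly learning DNF and characterizing statistical query learning using Fourier analysis," in *Proc. STOC*, 1994.

[19] O. Shamir, "Distribution-specific hardness of learning neural networks," *J. Mach. Learn. Res.*, vol. 19, 2018.

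[20] X. Chen and E. Hazan, "Black-box control for linear dynamical systems," in *Proc. COLT*, 2021.

[21] D. C. Youla, H. A. Jabr, and J. J. Bongiorno, "Modern Wiener–Hopf design of optimal controllers, Part II: The multivariable case," *IEEE Trans. Automat. Control*, vol. 21, 1976.

[22] D. Russo and B. Van Roy, "Eluder dimension and the sample complexity of optimistic exploration," in *Proc. NeurIPS*, 2013.

[23] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Proc. NeurIPS*, 2011.

[24] H. Mania, S. Tu, and B. Recht, "Certainty equivalence is efficient for linear quadratic control," in *Proc. NeurIPS*, 2019.
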